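# Dual distance and the limits of low-degree sparse recovery

Claude

*Autonomous unpublished manuscript*

*Abstract.* A random signal with independent coordinates and, on average, $k$ nonzero entries $\pm1$ is sampled without noise by the $m\times N$ matrix of a fixed binary code. Suppose that the dual distance exceeds an even number $l\ge4$ and that $k\le m\le(1-\epsilon)(l-2)k\ln m$. We prove that, for large $m$, no polynomial of degree up to $m^{\epsilon^2/500}$ in the sketch has appreciably smaller mean square error than the best linear estimate. Nothing is assumed about the coherence, size or linearity of the code. Dual BCH codes attain the constant $l-2$. We also treat Gaussian noise and bounded symmetric amplitudes, and exhibit regimes where unrestricted estimators succeed while these polynomials fail.

## I. Introduction: codes and efficient recovery

In compressive sampling, a sparse vector $x\in\mathbb R^N$ is to be recovered from a sketch

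$$y=\Phi x+z, \tag{1}$$

where $\Phi$ is an $m\times N$ matrix and $z$ is noise. A common way to obtain an explicit matrix is to map the words of a binary code to vectors with entries $\pm1/\sqrt m$ and use them as columns.

Mazumdar and Barg [11] proposed to judge such a matrix by the dual distance of the code instead of its coherence. In their results, dual distance greater than $l$ makes most $k$-column submatrices nearly isometric, and most $k$-sparse signals identifiable, once $m$ is of order $k^{2+2/l}$; see also [2]. This sketch length does not involve $N$, and its exponent improves with $l$. It leaves open how short the sketch can be if recovery is to be efficient.

We study this question for estimators that are low-degree polynomials in $y$, a standard model of efficient estimation [15], [16]. Their coefficients may depend on $\Phi$ arbitrarily, so any amount of preprocessing of the code is allowed.

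In this model, dual distance is itself an obstacle to recovery. Consider the noiseless case, with independent coordinates and nonzero entries $\pm1$. For *every* code of dual distance greater than an even number $l\ge4$, polynomials of degree up to a small power of $m$ need

$$m\ge(1-o(1))(l-2)\,k\ln m$$

samples. This can be viewed as a computational counterpart of the Rao bound, by which an orthogonal array of strength $l$ has at least about $m^{l/2}$ words. The bound is attained by dual BCH codes for every such $l$. For codes with dual distance greater than 2, coherence at most $m^{-\alpha}$, and $m^{1+\alpha}\le N\le\exp(m^{o(1)})$, we show that the threshold is $2k\ln(N/k)$.

## II. Polynomial estimators of sparse signals

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm of a random variable. Throughout, the columns $\phi_j$ of $\Phi$ form a unit-norm tight frame:

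$$|\phi_j|=1,\qquad \Phi\Phi^T=(N/m)I. \tag{2}$$

Put $G_{ij}=\langle\phi_i,\phi_j\rangle$. The coherence is $\mu=\max_{i\ne j}|G_{ij}|$.

Our signals are a version of the generic sparse signals of [3], [11] in which the coordinates are independent.

*Definition 1 (Signal model):* Let $1\le k\le m$ and $p=k/N$, and let $\nu$ be a symmetric probability measure on $[-1,1]\setminus\{0\}$. Independently, each $x_j$ equals $0$ with probability $1-p$ and is otherwise drawn from $\nu$. The noise $z\sim\mathcal N(0,\sigma^2I)$ is independent of $x$, and $\sigma=0$ is allowed.

Let $v=\mathbb Ex_j^2$. The covariance of $y$ is $\lambda^{-1}I$, where

$$\lambda=(\sigma^2+vN/m)^{-1}. \tag{3}$$

In the *basic case*, where $\sigma=0$ and $\nu$ is uniform on $\{\pm1\}$, we have $\lambda=m/k$. The best linear estimate of $x$ is $x^{\rm lin}=\lambda v\Phi^Ty$.

*Definition 2 (Hardness):* Recovery is $(D,\delta)$-hard if every polynomial $f:\mathbb R^m\to\mathbb R$ of degree at most $D$ satisfies

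$$\mathbb E\big(f(y)-\langle u,x\rangle\big)^2\ge\mathbb E\langle u,x^{\rm lin}-x\rangle^2-\delta\,\mathbb E\langle u,x\rangle^2\quad\text{for all }u\in\mathbb R^N, \tag{4}$$

$$\mathbb E\big(f(y)-\mathbf 1\{x_j\ne0\}\big)^2\ge(1-\delta)p\quad\text{for all }j. \tag{5}$$

Inequality (5) rules out model selection, since $f=0$ already has error $p$. Taking for $u$ the coordinate vectors and the rows of $\Phi$, we see from (4) that estimators $\hat x$ and $\hat w$ of degree at most $D$ obey

$$\mathbb E|\hat x-x|^2\ge\Big(1-\frac mN-\delta\Big)\mathbb E|x|^2,\qquad \mathbb E|\hat w-\Phi x|^2\ge(\lambda\sigma^2-\delta)\,\mathbb E|\Phi x|^2. \tag{6}$$

The second quantity is the prediction error, which is used for the Lasso in [3], [11]. It remains meaningful when some columns nearly coincide.

## III. Known thresholds

For sufficiently incoherent tight frames, $\ell_1$ methods recover generic signals from $O(k\log N)$ samples [3], [17]. For Gaussian matrices and $k\ll N$, the $\ell_1$ threshold is about $2k\ln(N/k)$ [6]. Chen et al. [4] show that many deterministic frames share the Gaussian $\ell_1$ threshold when $k$, $m$ and $N$ are proportional. These results concern particular decoders.

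For Gaussian matrices at high signal-to-noise ratio, exhaustive search needs far fewer samples, and the intermediate range is believed to be hard [8], [14]. The work closest to ours is that of Bandeira et al. [1]. For Gaussian matrices they prove a low-degree bound for an associated testing problem, with a constant that approaches 2 when $k=N^{o(1)}$. They also show that thresholding gives approximate recovery above $2k\ln(N/k)$.

Low-degree bounds for estimation were developed by Schramm and Wein [15]. Sohn and Wein [16] obtained sharp thresholds at polynomially large degree in planted matrix and graph models. Polynomials are compared with message passing in [7], [12].

As in [16], we work in the space of the underlying independent variables. Our matrix is fixed, however, and the noise may be absent, so the bound has to come from interference among the coordinates of the signal.

## IV. Lower bounds for matrices from codes

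Let $\mathcal C\subset\{0,1\}^m$ be a code of size $N$, not necessarily linear, and let $\Phi$ be its matrix. By Delsarte's theorem, the dual distance satisfies $d^\perp(\mathcal C)>l$ exactly when any $l$ coordinates of a uniformly random codeword are independent and uniform [10, Ch. 5]. In particular, $d^\perp(\mathcal C)>2$ implies (2).

Our main result is the following.

**Theorem 1:** Let $l\ge4$ be even, let $0<\epsilon<1$, and let $m\ge m_0(l,\epsilon)$. Suppose that $d^\perp(\mathcal C)>l$ and

$$1\le\lambda\le2(1-\epsilon)\ln(m^{l/2}/k).$$

Then recovery is $(m^{\epsilon^2/500},\,m^{-\epsilon^2/40})$-hard. In the basic case this holds whenever $k\le m\le(1-\epsilon)(l-2)k\ln m$.

If the coherence is small, then $m^{l/2}$ can be replaced by the actual size of the code.

**Theorem 2:** Fix $\alpha>0$ and $0<\epsilon<1$. Consider a sequence of matrices satisfying (2), with

$$m\to\infty,\qquad \mu\le m^{-\alpha},\qquad m^{1+\alpha}\le N\le\exp(m^{o(1)}).$$

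If $1\le\lambda\le2(1-\epsilon)\ln(N/k)$, then recovery is $(m^{\alpha\epsilon^2/500},\,m^{-\alpha\epsilon^2/40})$-hard for large $m$.

Both theorems follow from a non-asymptotic statement that involves a single moment of the inner products.

**Theorem 3:** Let $\Phi$ satisfy (2). Let $\ell\ge3$ and $D\ge1$ be integers, let $\epsilon,\gamma\in(0,1)$, and put $q=\gamma^{\ell-2}$. Suppose that

$$p\sum_{i=1}^N|G_{ij}|^\ell\le q\quad\text{for all }j, \tag{7}$$

$$1\le\lambda\le2(1-\epsilon)\ln(1/q),\qquad 4\lambda D\le\gamma^{-\epsilon^2/200}. \tag{8}$$

Then recovery is $(D,\gamma^{\epsilon^2/16})$-hard.

*Proof of Theorems 1 and 2:* If $d^\perp>l$, then $N^{-1}\sum_iG_{ij}^l$ equals the $l$th moment of the average of $m$ independent signs. This moment is at most $(l-1)!!\,m^{-l/2}$. Thus (7) holds with $\ell=l$ and $q=(l-1)!!\,km^{-l/2}$, and then $\gamma=O_l(m^{-1/2})$.

For Theorem 2, take $\ell=2+\lceil\ln(1/p)/(\alpha\ln m)\rceil$. The left side of (7) is at most $p+\mu^{\ell-2}k/m\le2p$, so we put $q=2p$. Since $p\le m^{-\alpha}$, this gives $\gamma\le2m^{-\alpha/2}$.

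In both cases $\lambda=m^{o(1)}$. For large $m$, Theorem 3 applies with $0.95\epsilon$ in place of $\epsilon$ and gives the stated parameters. ∎

## V. Proof of the lower bound

We compare differentiation of a polynomial with an operator that averages over one coordinate of the signal at a time. We show that the two nearly agree at low degree. It follows that such polynomials respond to a shift of $y$ much as they would if the interference were Gaussian. Lowering operators and the Cameron–Martin formula are classical tools of Gaussian analysis (see, e.g., [13]), and deleting one coordinate at a time is the usual cavity argument.

Put $M=2\sqrt{\lambda D}\ge2$ and $\kappa=\epsilon^2/16$. From (3), (7) and (8),

$$v\le p\le q\le\gamma\le\gamma^\kappa\le M^{-24},\qquad \lambda vN/m\le1. \tag{9}$$

Since $p\sum_iG_{ij}^2=k/m\le1$, Hölder's inequality and (7) give $p\sum_i|G_{ij}|^r\le\gamma^{r-2}$ for $2\le r\le\ell$. The Gram matrix of the tensors $\phi_j^{\otimes r}$ is $(G_{ij}^r)$. Bounding its norm by its absolute row sums, we obtain, for every tensor $T$ of order $r$,

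$$p\sum_j\langle\phi_j^{\otimes r},T\rangle^2\le\gamma^{r-2}|T|^2,\qquad 2\le r\le\ell. \tag{10}$$

### A. Lowering operators

Let $\mathcal H_d$ be the space of random variables that are polynomials of degree at most $d$ in $(x,z)$. Operators act on tensor-valued variables entrywise, and the norm inequalities below extend to such variables by summing squares. When $\sigma=0$, all terms involving $z$ are omitted.

Let $\mathbb E_j$ denote averaging over $x_j$, and put

$$Q_j=1-\mathbb E_j,\qquad b_jh=\mathbb E_j(x_jh).$$

The operators $b_j$ commute, $b_j^2=0$, and $b_j^*h=x_j\mathbb E_jh$. For $h\in\mathcal H_D$,

$$\begin{gathered}\sum_j\|Q_jh\|^2+\sigma^2\|\nabla_zh\|^2\le D\|h\|^2,\\ \|b_jh\|^2\le v\|Q_jh\|^2,\qquad \|h-h|_{x_j=0}\|^2\le3\|Q_jh\|^2.\end{gathered} \tag{11}$$

The first inequality follows by expanding $h$ in products of orthogonal polynomials. The second is Cauchy–Schwarz. For the third, write $h-h|_{x_j=0}$ as the orthogonal sum of $Q_jh$ and $\mathbb E_jh-h|_{x_j=0}$. The latter has squared norm at most $\|Q_jh\|^2/(1-p)$.

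For a set $A\subset[N]$ of deleted coordinates, define

$$y_A=z+\sum_{j\notin A}x_j\phi_j,\qquad a_A=\lambda\Big(\sigma^2\nabla_z+\sum_{j\notin A}\phi_jb_j\Big),\qquad a_{A,j}=\langle\phi_j,a_A\rangle.$$

The covariance $\Sigma_A$ of $y_A$ satisfies $I-\lambda\Sigma_A=\lambda v\sum_{j\in A}\phi_j\phi_j^T$. The operator $a_{A,j}$ maps $\mathcal H_d$ to $\mathcal H_{d-1}$, and its adjoint maps $\mathcal H_{d-1}$ to $\mathcal H_d$.

**Lemma 1:** Let $|A|\le D+1$, $a=a_{A,j}$, $g,h\in\mathcal H_D$, and $\theta\in\mathbb R$. Then

1) $\|a_Ah\|\le\sqrt{\lambda D}\,\|h\|$;
2) $\|a^*h\|^2\ge(\lambda/2)\|h\|^2$;
3) $|\mathbb E[(e^{\theta a}g)h]|\le e^{\lambda\theta^2/2}\|g\|\,\|e^{\theta a}h\|$.

*Proof:* 1) The vector $a_Ah$ is the image of $((b_ih/\sqrt v)_{i\notin A},\sigma\nabla_zh)$ under the matrix $\lambda[\sqrt v\,\Phi_{A^c},\sigma I]$. This matrix has squared operator norm at most $\lambda$, because $\lambda\Sigma_A\preceq I$. Now use (11).

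2) We have $\|b_i^*h\|^2-\|b_ih\|^2\ge v\|h\|^2-2v\|Q_ih\|^2$. Operators acting on different variables commute, so

$$\begin{aligned}\|a^*h\|^2-\|ah\|^2&=\lambda^2\Big(\sigma^2\|h\|^2+\sum_{i\notin A}G_{ij}^2\big(\|b_i^*h\|^2-\|b_ih\|^2\big)\Big)\\&\ge\lambda\big(1-\lambda v(|A|+2D)\big)\|h\|^2.\end{aligned}$$

By (9), this is at least $(\lambda/2)\|h\|^2$.

3) Factor $e^{\theta a}=S_0\prod_{i\notin A}S_i$, where $S_i=1+\theta\lambda G_{ij}b_i$ and $S_0$ translates $z$ by $\theta\lambda\sigma^2\phi_j$. A Gaussian change of variables gives $\|S_0^*h\|^2=e^{c_0^2}\|S_0h\|^2$ with $c_0=\theta\lambda\sigma$.

Put $c_i=\theta\lambda G_{ij}\sqrt v$. On functions of $x_i$, the operator $S_i$ is the identity on the orthogonal complement of $1$ and $x_i/\sqrt v$. In the basis formed by these two functions,

$$S_i=\begin{pmatrix}1&c_i\\0&1\end{pmatrix},\qquad S_i^*S_i^{-1}=\begin{pmatrix}1&-c_i\\c_i&1-c_i^2\end{pmatrix}.$$

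The last matrix has determinant 1 and squared Frobenius norm $2+c_i^4\le2\cosh(c_i^2)$. Hence $\|S_i^*h\|^2\le e^{c_i^2}\|S_ih\|^2$.

The factors act on different variables, so these inequalities multiply. Finally, $c_0^2+\sum_ic_i^2=\theta^2\lambda^2\phi_j^T\Sigma_A\phi_j\le\lambda\theta^2$. ∎

Let $\Pi_{A,j}$ be the orthogonal projection of $\mathcal H_D$ onto the kernel of $a_{A,j}^2$. This kernel contains the constants. The next lemma shows that there is cancellation among variables orthogonal to these kernels.

Write $A_j=A\cup\{j\}$. For a family $(\xi_j)_{j\notin A}$, put $[\xi_j]=(\sum_{j\notin A}\|\xi_j\|^2)^{1/2}$.

**Lemma 2:** Let $|A|\le D$, and for $j\notin A$ let $\xi_j\in\mathcal H_D$ satisfy $\Pi_{A_j,j}\xi_j=0$. Then

$$\Big\|\sum_{j\notin A}\phi_j\xi_j\Big\|\le6D\sqrt{\gamma/p}\;[\xi_j].$$

*Proof:* Since $\xi_j$ is orthogonal to the kernel, we can write $\xi_j=(a_{A_j,j}^*)^2\zeta_j$ with $\zeta_j\in\mathcal H_{D-2}$. By Lemma 1, $\|\zeta_j\|\le(2/\lambda)\|\xi_j\|$. Let $X=\sum_j\phi_j\xi_j$ and $X_j=\langle\phi_j,X\rangle$. Then

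$$\|X\|^2=\sum_j\mathbb E\big[(a_{A_j,j}^2X_j)\zeta_j\big]\le(2/\lambda)\,[a_{A_j,j}^2X_j]\,[\xi_j].$$

Since $a_{A_j,j}=a_{A,j}-\lambda b_j$ and $b_j^2=0$,

$$a_{A_j,j}^2X_j=\langle\phi_j^{\otimes3},a_Aa_AX\rangle-2\lambda\langle\phi_j^{\otimes2},b_ja_AX\rangle.$$

Apply (10) to the first term and (11) to the second, and then use Lemma 1. This gives

$$[a_{A_j,j}^2X_j]\le\lambda D\big(\sqrt{\gamma/p}+2\sqrt{\lambda v}\big)\|X\|\le3\lambda D\sqrt{\gamma/p}\,\|X\|.\qquad∎$$

### B. Comparison with differentiation

Given a polynomial $f$ of degree at most $D$, regard $f(y_A+w)$ as a polynomial in an auxiliary variable $w\in\mathbb R^m$ with coefficients in $\mathcal H_D$. Let $\nabla$ be the gradient in $w$, and put

$$\partial_j=\langle\phi_j,\nabla\rangle,\qquad \Delta_A=\nabla-a_A.$$

The operators $b_j$ and the components of $\nabla$ and $\nabla_z$ all commute. Each of them lowers the total degree in $(x,z,w)$.

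We write $\Delta_A^nf$ for the tensor obtained by applying $\Delta_A$ to $f(y_A+w)$ $n$ times. Norms, expectations and projections are always evaluated at $w=0$. Put $\|f\|_A=\|f(y_A)\|$, and note that $\|f\|_{A_j}^2\le2\|f\|_A^2$.

**Proposition 1:** The following statement holds for $0\le d\le D$.

$(P_d)$: If $\deg f\le d$ and $|A|\le D+1-d$, then $\|\Delta_A^nf\|\le\frac14\|f\|_A$ for all $n\ge1$.

The proof is by induction on $d$. It relies on the next lemma, which is where the sharp constant in (8) is used.

**Lemma 3:** Assume $(P_d)$. Let $j\in A$, $|A|\le D+1-d$, $\deg g\le d$, and $|t|\le1$. Write $g^s=g(\,\cdot+s\phi_j)$ and

$$K^2=q^{-1}\|g\|_A^2+\|g^t\|_A^2.$$

Then, for $0\le s\le1$ and $n\ge0$,

$$\|\Pi_{A,j}\Delta_A^ng^{st}\|\le5Mq^\kappa K.$$

*Proof:* Put $a=a_{A,j}$ and $\Gamma=\partial_j-a=\langle\phi_j,\Delta_A\rangle$. Let $|\theta|\le1$ and let $g'$ be any translate of $g$. By $(P_d)$,

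$$\|(e^{\theta\Gamma}-1)\Delta_A^ng'\|\le\tfrac{e-1}{4}\|g'\|_A\le\tfrac12\|g'\|_A. \tag{12}$$

Translation by $\theta\phi_j$ is the operator $e^{\theta\partial_j}=e^{\theta a}e^{\theta\Gamma}$. Hence $e^{\theta a}g=e^{-\theta\Gamma}g^\theta$, and

$$\tfrac12\|g^\theta\|_A\le\|e^{\theta a}g\|\le\tfrac32\|g^\theta\|_A. \tag{13}$$

If $\|g\|_A=0$, the lemma follows from (13) and $(P_d)$. Otherwise let $\psi(s)=\ln\|e^{sta}g\|^2$. Apply part 3) of Lemma 1 to $e^{(s-r)ta}g$ and $e^{sta}g$ with $\theta=rt$. This yields

$$2\psi(s)\le\psi(s-r)+\psi(s+r)+\lambda r^2,$$

so $\psi(s)+\lambda s^2/2$ is convex. Therefore

$$\psi(s)\le(1-s)\psi(0)+s\psi(1)+\lambda s(1-s)/2.$$

Here $e^{\psi(0)}\le qK^2$, $e^{\psi(1)}\le\frac94K^2$, and $e^{\lambda/2}\le q^{-(1-\epsilon)}$. Together with (13), these give

$$\|g^{st}\|_A\le3Kq^{\epsilon(1-s)/2},\qquad 0\le s\le1. \tag{14}$$

This estimate gains nothing at $s=1$, so we move the last part of the shift onto a test function. Let $\tau=\epsilon/4$ and $\theta=\tau st$. Then

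$$\Delta_A^ng^{st}=e^{\theta a}U,\qquad U=e^{\theta\Gamma}\Delta_A^ng^{(1-\tau)st}.$$

By (12) and (14), $\|U\|\le\frac92Kq^{\epsilon\tau/2}$.

If $\zeta\in\mathcal H_D$ and $a^2\zeta=0$, then $\|e^{\theta a}\zeta\|=\|\zeta+\theta a\zeta\|\le M\|\zeta\|$. Part 3) of Lemma 1 now shows that $\|\Pi_{A,j}e^{\theta a}U\|\le Mq^{-\tau^2}\|U\|$. It remains to note that $\epsilon\tau/2-\tau^2=\kappa$. ∎

*Proof of Proposition 1:* The statement $(P_0)$ is trivial. Assume $(P_{d-1})$, and fix $f$ and $A$ as in $(P_d)$. Since $\Delta_A^nf=0$ for $n>d$, we proceed by induction on $n$ for $1\le n\le d$. Put

$$B=\|f\|_A+\|\nabla f\|_A,\qquad h=\Delta_A^{n-1}f,\qquad H_j=\Delta_{A_j}^{n-1}f\quad(j\notin A).$$

The induction on $n$ gives $\|h\|\le B$.

The statement $(P_{d-1})$ applies to the derivatives of $f$, both for $A$ and for $A_j$. With Lemma 1, it shows that $\|\nabla g\|_A\le M\|g\|_A$ whenever $\deg g<d$. Thus, for $i\ge0$ and $r\ge1$,

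$$\|\Delta_A^i\nabla f\|\le B,\qquad \|\nabla^rf\|_A\le M^{r-1}B,\qquad \|\partial_j^rH_j\|\le\sqrt2\,\|\partial_j^rf\|_A. \tag{15}$$

The variable $h$ depends on $z$ and $w$ only through $z+w$. Consequently,

$$\Delta_A^nf=(I-\lambda\Sigma_A)\nabla h-\lambda\sum_{j\notin A}\phi_j\otimes\rho_j,\qquad \rho_j=b_jh-v\partial_jh. \tag{16}$$

Let $R_j=b_jh-v\partial_jH_j$ and $\Pi_j=\Pi_{A_j,j}$. We split $\rho_j=\rho_j'+\rho_j''$, where

$$\rho_j'=v(\partial_jH_j-\partial_jh)+\Pi_jR_j,\qquad \rho_j''=(1-\Pi_j)R_j.$$

*Step 1: deleting a coordinate.* Apply $\Delta_{A_j}$ to $f(y_A+w)$ a total of $n-1$ times. This operator does not act on $x_j$, so the result is

$$h_j(w)=H_j(w+x_j\phi_j).$$

Recall that $\Delta_{A_j}=\Delta_A+\lambda\phi_jb_j$ and $b_j^2=0$. It follows that $h_j-h$ is a sum of $n-1$ terms, each equal to $\lambda\phi_j\otimes b_j\Delta_A^{n-2}f$ up to the order of the tensor factors. In particular, $h_j-h$ does not depend on $x_j$. Hence $b_jh=b_jh_j$ and $Q_jh=Q_jh_j$.

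Using (11) and (15), we obtain

$$\begin{aligned}[\partial_jH_j-\partial_jh]&\le[\partial_jH_j-\partial_jh_j]+[\partial_jh_j-\partial_jh]\\&\le\sqrt{3D}\,B+\lambda D\sqrt{vD}\,B\le M^3B.\end{aligned} \tag{17}$$

*Step 2: the projected part.* By Step 1, $b_jh=\mathbb E_j[x_jH_j(x_j\phi_j)]$ at $w=0$. Let $g_j=\partial_j^\ell f$. Since $\mathbb Ex_j=\mathbb Ex_j^3=0$, Taylor's formula gives

$$R_j=\sum_{3\le r<\ell}\frac{\mathbb Ex_j^{r+1}}{r!}\,\partial_j^rH_j+T_j,$$

$$T_j=p\int t^{\ell+1}\int_0^1\frac{(1-s)^{\ell-1}}{(\ell-1)!}\,\Delta_{A_j}^{n-1}g_j^{st}\,ds\,d\nu(t).$$

We have $|\mathbb Ex_j^{r+1}|\le v$. Therefore (10) and (15) imply

$$[R_j-T_j]\le\sqrt{2v}\,MB\sum_{r\ge3}\frac{(\sqrt\gamma M)^{r-2}}{r!}\le\sqrt{v\gamma}\,M^2B. \tag{18}$$

For the remainder, let $K_j(t)^2=q^{-1}\|g_j\|_{A_j}^2+\|g_j^t\|_{A_j}^2$. Lemma 3 and Cauchy–Schwarz give

$$\|\Pi_jT_j\|^2\le25M^2q^{2\kappa}\,v\,p\int K_j(t)^2\,d\nu(t).$$

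By the last inequality in (11),

$$p\int\|g_j^t-g_j\|_{A_j}^2\,d\nu(t)=\|g_j(y_A)-g_j(y_{A_j})\|^2\le3\|Q_j\nabla^\ell f(y_A)\|^2.$$

Also $K_j(t)^2\le3q^{-1}\|g_j\|_{A_j}^2+2\|g_j^t-g_j\|_{A_j}^2$. Sum over $j$, using (10) with $r=\ell$ for the first term and (11) for the second. We find

$$\sum_jp\int K_j^2\,d\nu\le(6+6D)\|\nabla^\ell f\|_A^2\le3M^{2\ell}B^2.$$

Since $q^\kappa M^{\ell+1}=(\gamma^\kappa M)^{\ell-2}M^3\le\gamma^\kappa M^4$, it follows that $[\Pi_jT_j]\le9\sqrt v\,\gamma^\kappa M^4B$. Combining this with (17) and (18), we get

$$[\rho_j']\le10\sqrt v\,\gamma^\kappa M^4B. \tag{19}$$

*Step 3: the orthogonal part.* By (2), (11) and (15),

$$[\rho_j'']\le[R_j]\le\big(\sqrt{vD}+v\sqrt{2N/m}\big)B\le2\sqrt v\,MB.$$

Lemma 2 therefore gives $\|\lambda\sum_j\phi_j\otimes\rho_j''\|\le3\sqrt\gamma\,M^3B$.

*Step 4: closing the induction.* The first term of (16) has norm at most $\lambda v|A|B\le\gamma M^2B$. By (2) and (19), the terms $\rho_j'$ contribute at most $\lambda\sqrt{N/m}\,[\rho_j']\le5\gamma^\kappa M^5B$. Adding the bound of Step 3, we obtain

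$$\|\Delta_A^nf\|\le6\gamma^\kappa M^5B. \tag{20}$$

For $n=1$, this inequality, (9) and Lemma 1 give $B\le(1+M/2)\|f\|_A+B/2$. Hence

$$B\le2M\|f\|_A. \tag{21}$$

The quantity $B$ does not depend on $n$. By (20), (21) and (9), $\|\Delta_A^nf\|\le12\gamma^\kappa M^6\|f\|_A\le\frac14\|f\|_A$. ∎

### C. Completion of the proof of Theorem 3

Let $\deg f\le D$, and use the decomposition above with $A=\emptyset$ and $n=1$. Each $\rho_j''$ is orthogonal to the constants. By (19), (21) and (9),

$$\mathbb E[xf(y)]=v\Phi^T\mathbb E\nabla f(y)+\eta,\qquad |\eta|\le\sqrt{v\gamma^\kappa}\,\|f(y)\|.$$

Gaussian integration by parts gives $\mathbb E[zf(y)]=\sigma^2\mathbb E\nabla f(y)$. Therefore

$$\mathbb E[yf(y)]=\lambda^{-1}\mathbb E\nabla f(y)+\Phi\eta.$$

Suppose that $f(y)$ is orthogonal to all linear functions of $y$. Then the last expression vanishes, and so $\mathbb E[xf(y)]=(I-\lambda v\Phi^T\Phi)\eta$. This vector has norm at most $|\eta|$. Consequently,

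$$\big(\mathbb E[\langle u,x\rangle f(y)]\big)^2\le\gamma^\kappa\,\mathbb E\langle u,x\rangle^2\,\|f(y)\|^2.$$

Thus, passing from linear functions to polynomials of degree $D$ reduces the squared distance to $\langle u,x\rangle$ by at most $\gamma^\kappa\mathbb E\langle u,x\rangle^2$. This proves (4).

For (5), let $f$ be arbitrary of degree at most $D$. Apply Lemma 3 with $A=\{j\}$, $g=f$, $s=1$ and $n=0$. It gives $|\mathbb E[f(y)\mid x_j=t]|\le5Mq^\kappa K(t)$. Since $p\le q$, we have $p\int K(t)^2d\nu(t)\le2\|f(y)\|^2$. Hence

$$\big(\mathbb E[f(y)\mathbf 1\{x_j\ne0\}]\big)^2\le50M^2q^{2\kappa}p\,\|f(y)\|^2\le\gamma^\kappa p\,\|f(y)\|^2.$$

Expanding the square in (5) and minimizing over $\|f(y)\|$ completes the proof. ∎

## VI. Algorithmic consequences

### A. The bounds are attained

Above the threshold of Theorem 2, it suffices to threshold the correlations $\langle\phi_j,y\rangle$, as for Gaussian matrices [1]. We verify that a polynomial of logarithmic degree can do this.

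**Theorem 4:** Let the matrices be as in Theorem 2. Fix $\epsilon>0$ and $t_0\in(0,1]$, and put $L=\ln(N/k)$. Suppose that $\nu$ is supported on $t_0\le|t|\le1$ and that $t_0^2\lambda\ge2(1+\epsilon)L$. Then there is a polynomial $P$ of degree $O(L)$ such that, uniformly in $j$,

$$\mathbb E\big(P(\langle\phi_j,y\rangle)-\operatorname{sgn}x_j\big)^2=o(p).$$

*Proof:* The variable $W=\langle\phi_j,y\rangle-x_j$ is independent of $x_j$ and has variance at most $1/\lambda$. From $\cosh u-1\le u^2e^{u^2}/2$ we get

$$\ln\mathbb Ee^{sW}\le s^2e^{s^2\mu^2}/(2\lambda).$$

Choose $0<t_1<t_2<t_0$ with $(1+\epsilon)t_1^2>t_0^2$. Since $\mu L\to0$, the Chernoff bound gives $\Pr(|W|>t_1)=o(p)$. Moreover, $\mathbb Ee^{cL|W|}\le2e^{c^2L}$ for each fixed $c$ and large $m$.

We approximate the threshold function by Jackson's theorem followed by amplification, as in [5]. For $R\ge2$ there is a polynomial $P_0:[-R,R]\to[0,1]$ of degree $O(R)$ that is at most $1/4$ on $[-R,t_1]$ and at least $3/4$ on $[t_2,R]$. With $n=\lceil8L\rceil$, put

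$$F(u)=\Pr(\mathrm{Bin}(n,u)>n/2),\qquad P(w)=F(P_0(w))-F(P_0(-w)).$$

Then $\deg P\le CRL$, with $C$ independent of $R$, and $|P|\le1$ on $[-R,R]$. By Hoeffding's inequality, $|P|\le p$ on $[-t_1,t_1]$, and $|P(w)-\operatorname{sgn}w|\le2p$ for $t_2\le|w|\le R$. Since $W\to0$ in probability, the event $|W|\le R-1$ contributes $o(p)$ to the error.

For $|w|>R$, the extremal property of Chebyshev polynomials gives $|P(w)|\le(2|w|/R)^{\deg P}\le e^{CL|w|}$. The event $|W|>R-1$ therefore contributes at most

$$8\exp\big\{L\big(2C+(2C+1)^2-R+1\big)\big\}.$$

This is $o(p)$ if $R$ is a large enough constant. ∎

Fix $t\ge2$ and consider the dual of the $t$-error-correcting BCH code of length $m=2^r-1$. For large $r$ it has $N=(m+1)^t$ and $d^\perp>2t$. By the Carlitz–Uchiyama bound, $\mu=O(m^{-1/2})$ [10, Ch. 9].

Theorems 1 and 4 thus match for these codes, with $l=2t$. In the basic case, the relative error of low-degree estimators drops from $1-o(1)$ to $o(1)$ at

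$$m\sim(l-2)\,k\ln m.$$

The code simulated in [11] belongs to the family $l=4$.

### B. Unrestricted estimators do better

The next two results show that the obstruction comes from the restriction on the degree. The first applies to every code of polynomial size and dual distance at least 5, at a bounded signal-to-noise ratio.

**Theorem 5:** Fix $\beta,\delta>0$, and let $m$ be large. Let $d^\perp(\mathcal C)\ge5$, $N\le m^\beta$ and $k=m/\ln m$, and let $\nu$ be uniform on $\{\pm1\}$. There is a noise level with $1\le k/(m\sigma^2)\le e^{2\beta/\delta}$ at which

1) the conditional mean predicts $\Phi x$ with mean square error at most $\delta m\sigma^2$;
2) every estimator of degree at most $m^{1/2000}$ has prediction error at least $(\frac12-o(1))m\sigma^2$.

*Proof:* Let $\mathcal E(s)$ be the error of the conditional mean when $\sigma^2=1/s$. By [9], $\frac d{ds}I(\Phi x;y)=\mathcal E(s)/2$. Mutual information is at most the entropy of $x$, so

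$$\int_0^\infty\frac{s\,\mathcal E(s)}m\,\frac{ds}s\le\frac{2k\ln(2eN/k)}m\le2\beta.$$

The stated range of $s$ has logarithmic length $2\beta/\delta$, so 1) holds at some point of it. Throughout the range, $1\le\lambda\le\ln m$. Theorem 1 with $l=4$ and $\epsilon=1/2$, together with (6), gives 2). ∎

For model selection we use a quantitative form of Tropp's sparsity-gap argument [18].

**Theorem 6:** Fix $\delta\in(0,1)$ and a measure $\nu$ with density at most $C_0$. Suppose that $k\to\infty$, $k\mu^2\to0$, and $\sigma\le N^{-1-4/\delta}$. Let $J$ be a smallest set of columns whose span is within distance $r=2\sigma\sqrt m$ of $y$. With probability tending to 1, $J$ differs from the support of $x$ in at most $2\delta k$ positions.

*Proof:* Let $S$ be the support. With probability tending to 1, $|S|\le2k$ and $|z|\le r$. In that case $|J|\le|S|$, and $\Phi x$ is within $2r$ of the span of $\Phi_J$. It suffices to rule out $|S\setminus J|\ge\delta k$.

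Fix sets $S$ and $J$ of these sizes with $|S\setminus J|\ge\delta k$. The Gram matrix of $S\cup J$ is within Frobenius distance $4k\mu$ of the identity. It therefore has at most $64k^2\mu^2\le\delta k/2$ eigenvalues below $1/2$.

The same bound holds for the quadratic form $u\mapsto\operatorname{dist}^2(\Phi_{S\setminus J}u,\operatorname{span}\Phi_J)$, which arises by minimizing over the coordinates in $J$. Hence the distance condition forces $|Ux_{S\setminus J}|\le3r$ for a fixed matrix $U$ with at least $\delta k/2$ orthonormal rows.

By the Cauchy–Binet formula, $U$ has a maximal minor of absolute value at least $2^{-k}$. Conditioning on the coordinates outside this minor, we bound the probability by $2^k(6C_0r)^{\delta k/2}$. The sum over the at most $(N+1)^{2k}$ choices of $J$ tends to 0. ∎

For dual BCH codes with these amplitudes and noise levels, exhaustive search finds most of the support as soon as $m/k\to\infty$, however slowly. By Theorem 1, low-degree estimators need $m/k$ of order $\ln m$.

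### C. Scope of the results

Dual distance 4 does not force a logarithmic factor. The first-order Reed–Muller code has $d^\perp=4$, and its columns are an orthonormal basis together with its negative. In the basic case, $\langle\phi_j,y\rangle^2/2$ estimates $\mathbf 1\{x_j\ne0\}$ with error $(\frac12+o(1))p$ whenever $m/k\to\infty$, contrary to (5).

Our lower bounds concern the mean square error of polynomials under Definition 1. We have not proved them for supports of exactly $k$ elements, and the exponents in the degree are not optimized. They also do not exclude all polynomial-time algorithms: lattice methods are known to outperform low-degree polynomials in some nearly noiseless problems [19].
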